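# From Anchor to Amplifier: The Critical Learning Rate of Interpolated Optimizers under Task Switching

Claude

*Autonomous unpublished manuscript*

## Abstract

The SPIN optimizer for Online Continual Learning (OCL) evaluates gradients between a fast iterate and its moving average. The average has rate $\alpha$ and receives weight $\beta$. We ask when SPIN keeps a basic guarantee of gradient descent: on convex tasks with a common solution, the model is never farther from that solution than it was initially. For $L$-smooth tasks lasting at least $n$ steps, we show that the critical learning rate is, up to absolute constant factors,
$$\frac1L\min\Big\{1,\ \frac{e^{2\tau/\beta}-1}{\min\{n,1/\alpha\}}\Big\},\qquad \tau=\frac{1-(1-\alpha)^n}{1+(1-\alpha)^n}.$$
Below this rate the guarantee holds in every dimension and the regret is bounded. Above it, SPIN can diverge exponentially in the plane. The threshold persists for arbitrarily long tasks, although quadratic tasks trained to convergence show no instability. We also treat fresh mini-batches, show that two fixed tasks can cause divergence, and find the shortest safe learning-rate warm-up after a task switch, including its leading constant.

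## 1 Introduction

A continual learner trains on one task after another. The most favorable case is that of convex tasks sharing a minimizer. Here gradient descent never moves away from the shared minimizer, whatever the order and lengths of the tasks. Its loss on every old task therefore stays bounded.

Wu, Wang and Lin [1] propose replacing the generic optimizer in OCL by SPIN. It interpolates between Polyak–Ruppert averaging ($\beta=0$), which they associate with plasticity, and primal averaging ($\beta=1$), which they associate with stability. Their regret bound assumes projection onto a bounded domain and does not depend on $\beta$. Their algorithm, however, has no projection, and their main experiments use the small weight $\beta=0.05$. This suggests a question: “*How much weight can be placed on the stability sequence before task switching makes the optimizer unstable?*”

The closest guarantee, due to Gibson et al. [2], allows the loss to change at every step and requires a learning rate of order at most $\alpha/(\beta L)$. We show that longer tasks raise this limit exponentially, but only up to a ceiling of order $\alpha e^{2/\beta}/L$. Our contributions are the following.

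(1) We determine the critical learning rate up to absolute constants, simultaneously in $\alpha$, $\beta$ and the task length (Theorem 1). In particular, the constant in the exponent is exact.

(2) We show that the exponential law survives single-pass sampling within tasks (Theorem 2). We also show that two fixed tasks can cause divergence for arbitrarily small $\beta$ (Theorem 3).

(3) We give an asymptotically optimal warm-up. A geometric ramp of about $(\beta/\alpha)\log(1/\alpha)$ steps suffices, no ramp can be asymptotically shorter, and a linear ramp needs $\Omega(\alpha^{-2})$ steps (Theorem 4).

## 2 Related Work

**Continual Learning.** Evron et al. [3] analyze jointly realizable linear regression through successive projections. Banman et al. [4] show that covariate shift can make SGD with momentum diverge through parametric resonance. Sahu et al. [5] prove tracking bounds and lower bounds for momentum under drifting strongly convex objectives. In our setting the minimizer does not drift, and divergence occurs even when switches are arbitrarily rare.

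**Averaging-Based Optimization.** With SGD as its base, SPIN has the recursion of Generalized Primal Averaging [6], and its query points follow quasi-hyperbolic momentum [7]. Our results therefore cover these methods, including heavy ball ($\beta=1$) and Nesterov momentum ($\beta=1-\alpha$). Defazio [8] advocates geometric rather than abrupt decreases of the learning rate under momentum. Alimisis et al. [9] explain warm-up through loss-dependent smoothness. Theorem 4 concerns uniformly smooth losses, on which gradient descent needs no warm-up.

**Stability under Changing Objectives.** Sector conditions [10] and Lyapunov functions [2] certify stability when the loss changes arbitrarily. Sufficient dwell-time conditions are known for accelerated flows controlling switched plants [11]. We know of no earlier matching bounds as a function of task length.

Several of our tools are standard. Weighted sums of smooth convex inequalities come from performance estimation [12] and off-by-one constraints [10]. Comparison with earlier iterates follows Shamir and Zhang [13], and our warm-up weights follow the usual analysis of acceleration [14]. The idea that a homogeneous convex function can turn a trajectory while barely shortening it goes back to Baillon [15].

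## 3 Preliminaries

**The SPIN Optimizer.** We use SGD as the base optimizer, without weight decay. Starting from $\phi_0=\theta_0$,
$$x_t=(1-\beta)\phi_t+\beta\theta_t,\qquad \phi_{t+1}=\phi_t-\gamma\nabla\mathcal L_t(x_t),\qquad \theta_{t+1}=\theta_t+\alpha(\phi_{t+1}-\theta_t).$$
Throughout, $\alpha\in(0,\frac12]$, $\beta\in(0,1]$, $q=1-\alpha$ and $\eta=\gamma L$.

**Task Streams.** All losses are nonnegative, convex and $L$-smooth, and vanish at a common point $\theta^\star$. An *$n$-stream* consists of consecutive *tasks*, each using one loss for at least $n$ steps. The *age* of a step is its position $0,1,\dots$ within its task. Let $D=\|\theta_0-\theta^\star\|$.

**Safety and Divergence.** SPIN is *safe* if $\|\phi_t-\theta^\star\|\le D$ and $\|\theta_t-\theta^\star\|\le D$ for all $t$, on all $n$-streams, in every dimension. The loss of $\theta_t$ on any old task is then at most $LD^2/2$.

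SPIN *diverges* if some $n$-stream in $\mathbb R^2$ gives $\limsup_t t^{-1}\log\|\theta_t-\theta^\star\|>0$. Forgetting can then grow exponentially. Indeed, one can prepend a task that $\theta_0$ already solves: $L/2$ times the squared distance to the ball of radius $D$ around $\theta^\star$.

## 4 Main Results

Section 4.1 states the threshold, Section 4.2 compares it with the known condition, and Section 4.3 explains the mechanism. All proofs are in Appendix A.

### 4.1 The Critical Learning Rate

Define
$$M=\min\{n,1/\alpha\},\qquad \tau=\frac{1-q^n}{1+q^n},\qquad z=\frac{2\tau}{\beta},\qquad \eta^\star=\frac{e^z-1}{M}.$$

**Theorem 1 (Critical Learning Rate).** *There are absolute constants $c,C>0$ such that, for all $\alpha,\beta,n$:*

*(a) If $\gamma L\le\min\{\frac12,c\eta^\star\}$, then SPIN is safe and $\sum_{t\ge0}\mathcal L_t(x_t)\le C\log(2+M)\,D^2/\gamma$.*

*(b) If $\gamma L>\min\{2,C\eta^\star\}$, then SPIN diverges.*

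In case (a), the regret at $\theta_t$, which is the quantity studied in [1], is also bounded independently of the horizon. This follows from $\mathcal L_t(\theta_t)\le2\mathcal L_t(x_t)+L\|\phi_t-\theta_t\|^2$ and $\sum_t\|\phi_t-\theta_t\|^2\le2\gamma^2L\alpha^{-2}\sum_t\mathcal L_t(x_t)$.

### 4.2 A Unified View

For one-step tasks the threshold is exact.

**Proposition 1.** *For $n=1$, SPIN is safe if $\gamma L(1+2\beta q/\alpha)\le2$, and diverges otherwise.*

Boundedness under the strict inequality also follows by optimizing the parameters in [2, Theorem 2]. The proposition shows that this condition cannot be improved without using task length. Since $\tau\asymp\alpha M$, we have
$$\eta^\star\asymp\frac{\alpha}{\beta}\cdot\frac{e^z-1}{z}.$$
The second factor is the benefit of longer tasks.

| Task length | Order of $\eta^\star$ |
|---|---|
| $n\lesssim\beta/\alpha$ | $\alpha/\beta$ |
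| $\beta/\alpha\lesssim n\lesssim1/\alpha$ | $e^{2\tau/\beta}/n$ |
| $n\to\infty$ | $\alpha e^{2/\beta}$ |

For primal averaging, $z\le2$, so long tasks improve the threshold by only a constant factor. For fixed $\gamma L\le\frac12$ and sufficiently long tasks, the critical weight as $\alpha\to0$ is
$$\beta=\frac{2}{\log(1/\alpha)+O(1)}.$$

### 4.3 Theoretical Mechanisms

The following account is informal. Suppose a new task pushes the model sideways, at a right angle to the direction of $\theta^\star$, with loss profile $e^{-y}$. Within $M$ steps, $\phi$ travels a distance $U\approx\log(\eta M)$. Convexity guarantees a decrease of only about $2U$ in $\|\phi-\theta^\star\|^2$.

Meanwhile the query point lags behind $\phi$, which adds about $\beta U^2$. Lag inherited from earlier tasks multiplies this term by $1/\tau$. The two effects balance at $U=2\tau/\beta$, which gives $\eta^\star$. Part (a) of Theorem 1 shows that no other stream is substantially worse.

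## 5 Further Analysis

**Q1: Does the law survive fresh mini-batches?** Yes, up to the constant in the exponent. In a *sampled $n$-stream*, the task boundaries and one distribution over losses per task are fixed in advance. Each step independently draws a loss satisfying the assumptions of Section 3.

**Theorem 2 (Single-Pass Tasks).** *There is an absolute $c>0$ such that, if $\gamma L\le\min\{\frac12,(e^{c\tau/\beta}-1)/M\}$, then every sampled $n$-stream satisfies $\mathbb E\|\theta_t-\theta^\star\|^2\le D^2$ for all $t$ and $\sum_t\mathbb E\mathcal L_t(x_t)\le D^2/\gamma$.*

Theorem 1(b) still applies, since a distribution can be a point mass.

**Q2: Does divergence need many tasks, or incomplete training?** It needs neither.

**Theorem 3 (Two Tasks).** *Fix $\beta\in(0,\frac14]$ and $\gamma L\in(0,1]$. For every sufficiently small $\alpha$, there are two losses on $\mathbb R^2$, an initial point, $n_0$ and $\mu>1$ with the following property. If the losses alternate with any task lengths at least $n_0$, each task ends with zero loss at $\phi$ and multiplies $\|\phi-\theta^\star\|$ by at least $\mu$.*

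A quadratic model misses this effect. Along an eigenvector of $\gamma\nabla^2\mathcal L$ with eigenvalue $\lambda\in(0,1]$, SPIN has characteristic polynomial
$$p(\zeta)=\zeta^2-\big(1+q-\lambda(1-\beta q)\big)\zeta+q\big(1-\lambda(1-\beta)\big).$$
Its roots lie inside the unit disk because $p(\pm1)>0$ and $0\le p(0)<1$. Training a quadratic task to convergence therefore projects $\phi$ onto its solution set, for every $\alpha$ and $\beta$.

**Q3: Can warm-up restore safety?** Suppose task boundaries are known. *Restarted SPIN* sets $\theta\leftarrow\phi$ at each boundary and uses learning rate $\eta_j/L>0$ at age $j$. Put $\omega=\beta q/\alpha$ and $\chi_t=1+(t-1)\alpha/(2-\alpha)$.

**Theorem 4 (Shortest Warm-Up).** *For every $n$:*

*(a) Restarted SPIN is safe if $\eta_0\le1/(6\omega)$ and $\eta_j\le\eta_{j+1}\le\min\{\frac14,(1+1/\omega)\eta_j\}$ for all $j$.*

*(b) It diverges if, for some $t\ge1$ and $\kappa\in(0,1]$,*
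$$\log\Big(1+\kappa\sum_{j<t}\eta_j\Big)>\frac{(2+\kappa)\chi_t}{\beta}+\frac12.$$

*(c) Fix $\beta$ and $\bar\eta\in(0,\frac14]$, and let $\alpha\to0$. The least $t_0$ for which a safe schedule has $\eta_j=\bar\eta$ for all $j\ge t_0$ is $(1+o(1))(\beta/\alpha)\log(1/\alpha)$. A safe linear ramp $\eta_j=\bar\eta\min\{1,(j+1)/t_0\}$ requires $t_0=\Omega(\alpha^{-2})$.*

In particular, resetting the optimizer state without a warm-up is not enough.

## 6 Conclusion and Limitations

Evaluating gradients near the slow sequence has a worst-case cost even when all tasks agree on a solution. Theorem 1 determines this cost for every task length, and Theorem 4 gives the asymptotically shortest warm-up that removes it.

**Limitations:** The multiplicative constants in Theorem 1 are unoptimized and far apart. For sampled streams, the exponent is determined only up to a constant. We assume convexity, joint realizability and SGD as the base optimizer. The results concern worst cases, and we report no experiments. They do not conflict with the gains observed in [1], whose choice $\alpha=\beta=0.05$ is safe for $\gamma L\le0.68$ by Proposition 1.

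## Appendix A: Proofs

### A.1 Basic Identities

Normalize $L=1$ and $\theta^\star=0$, and allow a variable step $\eta_t$. Write $f_t=\mathcal L_t(x_t)$, $g_t=\nabla\mathcal L_t(x_t)$, $u_t=-\eta_tg_t$ and $d_t=\phi_t-\theta_t$. Then $x_t=\phi_t-\beta d_t$, $d_{t+1}=q(d_t+u_t)$, and
$$x_t-x_{t-1}=(1-\beta)u_{t-1}+\tfrac{\beta\alpha}{q}d_t=(1-\beta q)u_{t-1}+\beta\alpha d_{t-1}.\tag{1}$$
Since $\theta_t$ is a convex combination of $\phi_0,\dots,\phi_t$, it suffices to bound $\phi$ when proving safety.

We use the standard inequality
$$\mathcal L(y)\ge\mathcal L(x)+\langle\nabla\mathcal L(x),y-x\rangle+\tfrac12\|\nabla\mathcal L(y)-\nabla\mathcal L(x)\|^2.$$
It gives $f_t\ge\frac12\|g_t\|^2$ and $\langle g_t,x_t\rangle\ge f_t+\frac12\|g_t\|^2$. Hence
$$\|\phi_{t+1}\|^2-\|\phi_t\|^2\le G_t:=-2\eta_tf_t-\eta_t\|g_t\|^2+2\beta\langle u_t,d_t\rangle+\|u_t\|^2,\tag{2}$$
with equality when $\langle g_t,x_t\rangle=f_t+\frac12\|g_t\|^2$. We call $G_t$ the *gain*.

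If steps $t-1$ and $t$ share a loss and $\eta_{t-1}\le1$, the same inequality and (1) give
$$f_{t-1}-f_t\ge J_t:=\tfrac12(1-\beta)\eta_{t-1}\big(\|g_{t-1}\|^2+\|g_t\|^2\big)-\tfrac{\beta\alpha}{q}\langle g_t,d_t\rangle.\tag{3}$$
This also holds with $(f_t,g_t)$ replaced by $(0,0)$. When summing (3), we append such a *virtual step* to each task, including a task cut off by the horizon.

Finally, if $d_0=0$ then $d_t=\sum_{s<t}q^{t-s}u_s$. With $b_t=d_t+u_t$, it follows that
$$\sum_{t<T}\langle u_t,d_t\rangle\le\frac q\alpha\sum_{t<T}\|u_t\|^2,\tag{4}$$
$$\sum_{t<T}\big(2\langle u_t,d_t\rangle+\|u_t\|^2\big)=(1-q^2)\sum_{t<T-1}\|b_t\|^2+\|b_{T-1}\|^2.\tag{5}$$

### A.2 Proof of Theorem 1(a) (Safety)

**1. Weighting by Age.** Let $m=\min\{n,\lfloor q/\alpha\rfloor\}\ge1$. Let $j_t$ be the age of step $t$, and put
$$w_t=\min\{j_t,m\},\qquad a(j)=\frac1{2\eta}+(1-\beta)\min\{2j+1,2m\},\qquad a_t=a(j_t).$$
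Set $S_t=2\eta f_t+(1/\eta-1)\|u_t\|^2$, so that $G_t=2\beta\langle u_t,d_t\rangle-S_t$.

Multiply (3) by $2\eta w_t$ and sum within each task up to a horizon $T$. The weights start at zero and increase by at most one per step, so the left side is at most $2\eta\sum f_t$. Since $1/\eta-1\ge1/(2\eta)$,
$$\sum S_t\ge\sum a_t\|u_t\|^2+2\beta\sum\frac{\alpha w_t}{q}\langle u_t,d_t\rangle.$$

**2. Absorbing the Lag.** Let $\Lambda=\sup_t\sum_sq^{|t-s|}/a_s$, and suppose $\beta\Lambda\le B\le1$. Since $0\le B\alpha w_t/q\le1$,
$$2\beta\sum\langle u_t,d_t\rangle-B\sum S_t\le\beta\sum_{s,t}q^{|t-s|}\|u_s\|\|u_t\|-B\sum a_t\|u_t\|^2\le0.$$
The last step uses $2\|u_s\|\|u_t\|\le\frac{a_t}{a_s}\|u_t\|^2+\frac{a_s}{a_t}\|u_s\|^2$. Therefore
$$\|\phi_T\|^2+2\eta(1-B)\sum_{t<T}f_t\le\|\phi_0\|^2.\tag{6}$$

**3. Bounding $\Lambda$.** Steps of equal age are at least $n$ apart. Since $q^i+q^k\le1+q^{i+k}$, the sum of $q^{|t-s|}$ over such steps is at most $1/\tau$. Thus
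$$\Lambda\le\frac1\tau\sum_{j<m}\frac1{a(j)}+\frac{1+q}{\alpha\,a(m)}.$$
We have $\tau=\tanh(\frac n2\log\frac1q)$, so subadditivity gives $\tau\le n\alpha/(1+q)$. Together with $\tau\le1$, this gives $\tau(1+q)/\alpha\le5m$.

Define $\rho(s)=1/(1+(1-\beta)s)$, $\Psi(s)=\int_0^s\rho$ and $A=4\eta m$. Then $1/a(j)=2\eta\rho(4\eta(j+\frac12))$ for $j<m$, and $1/a(m)=2\eta\rho(A)$. The midpoint inequality for the convex function $\rho$ yields
$$2\tau\Lambda\le\Psi(A)+5A\rho(A)\le\Psi(e^5A)=:\xi.$$
The second inequality uses $\rho(rA)\ge\rho(A)/r$ for $r\ge1$. We take $B=\xi/z$.

**4. Final Bound.** Let $z'=z-z/(z+2)\ge\max\{z/2,z-1\}$. Since $\beta z\le2$,
$$\Psi^{-1}(z')=\int_0^{z'}e^{(1-\beta)r}\,dr\ge e^{-2}(e^{z'}-1)\ge\frac{e^z-1}{2e^3}.$$
Thus $\eta\le\eta^\star/(8e^8)$ implies $\xi\le z'$, and (6) proves safety.

If $z\le4$, then $1/(1-B)\le z+2\le6$. If $z>4$, then $\beta<\frac12$, so $\xi\le2\log(1+e^5A)$, while $z-\xi\ge\frac23$. In that case $1/(1-B)=1+\xi/(z-\xi)=O(\log(2+M))$. The regret bound follows from (6). ∎

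### A.3 Two Lemmas for the Lower Bounds

Call $h:\mathbb R\to\mathbb R$ *admissible* if it is convex and 1-smooth, has minimum zero, and has a derivative with compact range. Different admissible losses need not share a minimizer. Their gains are still defined by the formula in (2).

**Lemma 1 (Lifting).** *Suppose scalar SPIN, started at $\phi_0=\theta_0=0$, has positive total gain on finitely many admissible tasks of length at least $n$. Then SPIN diverges. The same holds for restarted SPIN.*

*Proof.* For admissible $h$ with convex conjugate $h^*$, the function $k(p)=h^*(p)-p^2/2$ is convex and continuous on the range of $h'$, and $k(0)=0$. Let $K$ be the convex hull of the points $(k(p),p)$. For $R>0$, define
$$F_R(r,y)=\max_{(s,p)\in K}\Big\{-\frac{sr}{R}+py-\frac{s^2}{2R^2}-\frac{p^2}{2}\Big\}.$$
This has the form $\max_v\{\langle v,x\rangle-\frac12\|v\|^2\}$, with $v$ ranging over a compact convex set containing zero. It is therefore nonnegative, convex and 1-smooth, and it vanishes at the origin. Its gradient is the maximizer $v$, so (2) holds with equality.

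Suppose $R\to\infty$, $r/R\to1$ and $y\to\hat y$. The objective converges uniformly on $K$ to $p\hat y-s-p^2/2$. Since $s\ge k(p)$ on $K$, this has maximum $h(\hat y)$, attained only at $p=h'(\hat y)$, $s=k(p)$. Hence $F_R\to h(\hat y)$ and $\nabla F_R\to(0,h'(\hat y))$.

Lift every task in this way and start at $(R,0)$. By induction over the finitely many steps, the planar gains converge to the scalar gains. Thus $\|\phi_T\|>R$ for some large $R$. By continuity, there are $\mu>1$ and $\delta\in(0,1)$ such that $\|\phi_T\|\ge\mu R$ whenever $\phi_0=(R,0)$ and $\|d_0\|\le\delta R$.

Append an identically zero task, of a fixed length at least $n$, long enough to restore $\|d\|\le\delta\|\phi\|$. Then repeat the episode, rotated and scaled to the new $\phi$. The transformation $F(x)\mapsto s^2F(O^\top x/s)$, with $O$ orthogonal, preserves all assumptions. Each episode multiplies $\|\phi\|$ by at least $\mu$ and ends with $\|\theta\|\ge(1-\delta)\|\phi\|$. ∎

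**Lemma 2 (An Exponential Task).** *Index steps by age, and consider a scalar state with $d_0\ge0$, translated so that $x_0=0$. For each $\kappa\in(0,1]$ and integer $m\ge0$, there is an admissible loss with the following properties on any task of length at least $m$. All $u_j,d_j$ are nonnegative, $x_j$ is nondecreasing, and:*

*(i) For $j<m$, $u_j=\kappa\eta_je^{-x_j}$ and $G_j\ge u_j(2\beta d_j+u_j-2-u_j/\eta_j)$.*

*(ii) $U:=\sum_{j<m}u_j\ge\log(1+\kappa\sum_{j<m}\eta_j)-\beta\alpha md_0$.*

*(iii) $\sum_{j\ge m}G_j\ge-(1-\beta d_m)_+^2$.*

*Proof.* Let $Y$ be the query point after $m$ steps on $\kappa e^{-y}$, and put $\bar y=Y+\kappa e^{-Y}$. Define $h$ by $h(\bar y)=0$ and
$$-h'(y)=\begin{cases}\kappa,&y\le0,\\ \kappa e^{-y},&0\le y\le Y,\\ (\bar y-y)_+,&y\ge Y.\end{cases}$$
This loss is admissible. Nonnegativity and monotonicity follow from $h'\le0$ and (1), so the first $m$ steps agree with those on the exponential. Since $h\le|h'|$ on $[0,Y]$, (i) follows.

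Put $U_j=\sum_{i<j}u_i$. For $j<m$, we have $x_j=U_j+\beta(d_0-d_j)\le U_j+\beta\alpha md_0$. Thus
$$e^{U_{j+1}}-e^{U_j}\ge u_je^{U_j}\ge\kappa\eta_je^{-\beta\alpha md_0},$$
and summing gives (ii).

For $j\ge m$, direct substitution gives
$$G_j=2u_j(\phi_j-\bar y)+u_j^2=(\phi_{j+1}-\bar y)^2-(\phi_j-\bar y)^2.\tag{7}$$
Since $\phi_j$ is nondecreasing and $\bar y-\phi_m\le1-\beta d_m$, (iii) follows. ∎

### A.4 Proof of Theorem 1(b) (Divergence) and Proposition 1

If $\eta>2$, use one task from Lemma 2 with $m=0$ and $\kappa=1$. By (7), its gain is at least $(\eta-1)^2-1>0$. Assume from now on that $C\eta^\star<\eta\le2$.

**1. The Stream.** Use successive tasks of length $n$ from Lemma 2, with $\kappa=1$ and $m=\min\{n,\lceil1/(2\alpha)\rceil\}$. Then
$$m\ge M/2,\qquad \alpha(m-1)\le\tfrac12,\qquad \alpha m\le1,\qquad q^m\ge\tfrac14.$$
Put $\lambda=\log(1+\eta m)\ge\log(1+\frac C2(e^z-1))$. Choose the absolute constant $C$ so that $\lambda\ge9z$ when $z\le4$, and $\lambda\ge z+14$ when $z>4$.

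**2. Accumulated Lag.** Let $\varepsilon=\beta\alpha m\le1$. By (ii), the gap passed to the next task satisfies
$$d_n\ge q^n(d_0+U)\ge q^n\big((1-\varepsilon)d_0+\lambda\big).$$
Along the tasks, therefore, $\liminf d_0\ge q^n\lambda/(1-q^n+\varepsilon q^n)$.

For each task define $P=\beta(2d_0+U)\ge\beta((2-\varepsilon)d_0+\lambda)$. Since $\varepsilon q^n\le\beta(1-q^n)$,
$$\liminf P\ge\frac{\beta\lambda(1+q^n)}{1-q^n+\varepsilon q^n}\ge\frac{2\lambda}{z(1+\beta)}\ge\frac{2\lambda}{z+\min\{z,2\}}.\tag{8}$$

**3. Gain of One Task.** For $j<m$, we have $d_j\ge(1-\alpha j)(d_0+U_j)$. Hence
$$2\beta d_j+u_j\ge\beta(1-\alpha j)(2d_0+2U_j+u_j).$$
Also $\sum_{j<m}u_j(2d_0+2U_j+u_j)=U(2d_0+U)$, and $\beta(2d_0+2U_j+u_j)\le2P$. Property (i) gives
$$\sum_{j<m}G_j\ge P\Big(U-2\alpha\sum_{j<m}ju_j\Big)-2U-\sum_{j<m}\frac{u_j^2}{\eta}.\tag{9}$$

*Suppose $P\ge8$.* The $u_j$ are nonincreasing and at most $\eta$, so $\sum_{j<m}ju_j\le(m-1)U/2$. The right side of (9) is then at least $(P/2-3)U\ge U\ge\eta$. Moreover, $\beta d_m\ge\beta q^m(d_0+U)\ge P/8\ge1$. By (iii), the remaining steps have nonnegative total gain. When $z\le4$, (8) shows that all sufficiently late tasks fall in this case.

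*Suppose $z>4$ and $P<8$.* Then $\beta<\frac12$, so (1) gives $x_{j+1}-x_j\ge u_j/2$. For $j<m$, this implies $e^{x_{j+1}}\ge e^{x_j}+\eta/2$, and hence $u_j\le\eta/(1+\eta j/2)$. Consequently,
$$2\alpha\sum_{j<m}ju_j\le2,\qquad \sum_{j<m}u_j^2/\eta\le\eta+2\le4.$$
By (ii), $U\ge\lambda-4\ge z+2$. By (8), sufficiently late tasks have $P-2\ge22/(z+2)$. By (9) and (iii), their total gain is at least
$$(P-2)U-2P-4-1\ge1.$$

**4. Conclusion.** Every sufficiently late task has gain at least $\min\{\eta,1\}$. Some finite prefix therefore has positive gain, and Lemma 1 applies. ∎

**Proof of Proposition 1.** From (2), (4) and $f_t\ge\frac12\|g_t\|^2$,
$$\sum G_t\le\big(1+2\beta q/\alpha-2/\eta\big)\sum\|u_t\|^2.$$
This proves safety. Conversely, use one-step tasks from Lemma 2 with $m=0$ and $\kappa=1$. Then $u_t=\eta$, $f_t=\frac12$ and $d_t\to q\eta/\alpha$. Thus $G_t\to\eta^2(1+2\beta q/\alpha)-2\eta$. If this is positive, Lemma 1 applies. ∎

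### A.5 Proof of Theorem 2 (Single-Pass Tasks)

Write $|X|_2=(\mathbb E\|X\|^2)^{1/2}$, $e_t=\eta\,\mathbb Ef_t$ and $\lambda=\log(1+\eta M)$. The hypothesis gives $\beta\lambda\le c\tau\le c\alpha M$. Below, $\lesssim$ hides absolute constants.

Let $Q$ be the expectation of (5), so that $\alpha\sum_{t<T}|d_t|_2^2\le Q$. By (2),
$$|\phi_T|_2^2\le\|\phi_0\|^2-2\sum e_t+\beta Q.$$
It suffices to prove $Q\lesssim\frac{\lambda}{\alpha M}\sum e_t$ and take $c$ small. Since $|u_t|_2^2\le2\eta e_t$, this follows from (4) when $\eta M\le4$. Assume $\eta M>4$, so that $\beta\le c\le\frac12$.

**1. Displacement within a Task.** For $s\le r$ in one task, convexity and $\|g_r\|^2\le2f_r$ give
$$\|x_r+(1-\beta q)u_r-x_s\|^2\le\|x_r-x_s\|^2+2\eta\mathcal L_r(x_s).$$
Independence gives $\eta\,\mathbb E\mathcal L_r(x_s)=e_s$. By (1) and induction, if steps $s,\dots,t-1$ share a task, then
$$|x_t-x_s|_2\le\sqrt{2(t-s)e_s}+\beta\alpha\sum_{r=s}^{t-1}|d_r|_2.\tag{10}$$

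**2. Chaining.** Put $m=\lfloor M\rfloor$. Split each task into blocks of length between $m$ and $2m$, and then truncate at $T$. For block $i$, let $E_i$ be the sum of $e_t$ and $\Delta_i$ the sum of $\beta\alpha|d_t|_2$. Let $P_i$ be the largest $|\cdot|_2$ norm of a sum of $u_t$ over an initial segment of the block.

Index the block from zero. Put $k=\lceil1/\eta\rceil$, $I_0=[0,k)$ and $I_l=[2^{l-1}k,2^lk)$ for $l\ge1$. Any initial sum of at most $k$ terms has norm at most $2\sqrt{E_i}$.

Now consider an initial sum of $t$ terms, with $t\in I_p$ and $p\ge1$. For each $l<p$, choose $s_l\in I_l$ minimizing $e_s$. In the chain $s_0<\dots<s_{p-1}<t$, the gap after $s_l$ is at most $3|I_l|$. Thus (10) and Cauchy–Schwarz give $|x_t-x_{s_0}|_2\le\sqrt{6pE_i}+\Delta_i$. Using (1), $1-\beta q\ge\frac12$ and $p\lesssim\lambda$, we obtain
$$P_i^2\lesssim\lambda E_i+\Delta_i^2.$$
Cauchy–Schwarz also gives $\sum_i\Delta_i^2\le2\beta^2\alpha mQ$.

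**3. Summing the Blocks.** For $t$ in block $i$, summation by parts in $b_t=\sum_{s\le t}q^{t-s}u_s$ gives
$$|b_t|_2\le2\sum_{l\le i}q^{m(i-l-1)_+}P_l.$$
The kernel has entries at most one and total mass $O(1/(\alpha m))$. Apply Young's convolution inequality to the sum on the right of (5), and Cauchy–Schwarz to its last term. This yields
$$Q\lesssim\frac1{\alpha m}\sum_iP_i^2\lesssim\frac{\lambda}{\alpha M}\sum e_t+\beta^2Q.$$
For small $c$, the last term can be absorbed into the left side. ∎

### A.6 Proof of Theorem 3 (Two Tasks)

**1. The Losses.** Let $Y=10/\beta$. Define $s(y)=a(e^{-y/2}-e^{-Y/2})_+$ for $y\ge-4Y$, and extend it to the left by its tangent. Choose $a>0$ so that $|(s^2)'|\le1$ on $[-4Y,\infty)$. On this interval we also have $s^2\le|(s^2)'|$.

Let $h(y)=\min_v\{s(v)^2+\frac12(y-v)^2\}$ be the Moreau envelope of $s^2$. The minimizer satisfies $v\ge y$ and $h'(y)=y-v=(s^2)'(v)$. Hence $h\le\frac32|h'|$ and $|h'|\le1$ on $[-4Y,\infty)$. Also $h'<0$ below $Y$, and $h=0$ from $Y$ on.

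Let $\sigma_R(r,y)$ be the supremum of $a_0r/R+a_1y$ over the supporting lines $a_0+a_1y$ of $s$. Let $F_R$ be the Moreau envelope of $\sigma_R^2$. It is nonnegative, convex, 1-smooth and homogeneous of degree two. It vanishes at zero and on the convex cone $\mathcal C=\{r>0,\ Ry/r\ge Y\}$. The two tasks are $F_R(r,y)$ and $F_R(r,-y)$.

The coefficients $(a_0,a_1)$ are bounded. Thus, as $R\to\infty$, $F_R(R+r,y)\to h(y)$ locally uniformly, and by convexity the gradients converge as well. By Euler's identity, each step changes $\|\phi\|^2$ by
$$-4\eta F_R(x_j)+2\beta\langle u_j,d_j\rangle+\|u_j\|^2.$$
For the starting points below, this converges to a quantity that is at least $\tilde G_j:=u_j(2\beta d_j+u_j-6)$, evaluated on the scalar run for $h$.

**2. The Scalar Run.** Start at $y_0\in[-3Y,-Y]$ with $d_0=0$. At $\alpha=0$, the query point follows gradient descent with step $(1-\beta)\eta$, and $d_j=\sum_{i<j}u_i$. Choose $m$ such that $x_m>Y-1$ for all these $y_0$. Then $U=\sum_{j<m}u_j\ge Y$, so $\phi_m=x_m+\beta U>Y+9$ and
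$$\sum_{j<m}\tilde G_j\ge\beta U^2-6U\ge160.$$
By continuity and compactness, all sufficiently small $\alpha$ give $x_m>Y-1$, $\phi_m>Y+1$ and $\sum_{j<m}\tilde G_j>100$.

Fix such an $\alpha$. At every step $0\le u_j\le1$ and $x_{j+1}-x_j\ge\frac34u_j$, and $u_j=0$ once $x_j\ge Y$. Therefore
$$\sum_{j\ge m}u_j<3,\qquad \phi_j\le y_0+\tfrac43(Y-y_0)+1<3Y-1.$$
In particular $d_j\to0$. By monotonicity and compactness, there is a common time $n_1\ge m$ at which $x>Y+\frac12$, $\phi\in(Y+1,3Y-1)$ and $\sum\tilde G_j>80$.

**3. Iteration.** Choose $R$ large and then $\delta>0$ small. Start from any $\phi=(R,y_0)$ with $y_0\in[-3Y,-Y]$ and $\|d\|\le\delta$. After $n_1$ steps, $x$ and $\phi$ lie in $\mathcal C$, the point $\phi=(r,y)$ satisfies $Ry/r\in[Y,3Y]$, and $\|\phi\|^2$ has increased by at least one.

From then on $\phi$ is constant, and $x$ moves toward it inside $\mathcal C$. After a uniform time $n_0$, we have $\|d\|\le\delta r/R$. Homogeneity and reflection let us repeat the argument for the other task. Each task multiplies $\|\phi\|^2$ by at least $1+1/(R^2+9Y^2)$. ∎

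### A.7 Proof of Theorem 4 (Shortest Warm-Up)

**1. Safety.** It suffices to consider the first $T$ steps of one task, with $d_0=0$. Let $N=\sum\eta_t\|g_t\|^2$ and $V=\sum\|u_t\|^2\le N/4$.

The weights $W_t=\omega(\eta_t-\eta_0)$ are nonnegative and satisfy $W_{t+1}-W_t\le\eta_t$. Summing (3), with a virtual step at $T$, gives
$$\sum_{t<T}\eta_tf_t\ge\omega\sum_{t=1}^T\eta_tJ_t-\omega\eta_0\sum_{t=1}^TJ_t.$$
Since the steps are nondecreasing,
$$\sum\|g_t\|\|d_t\|\le\tfrac12\sum_{s<t}q^{t-s}\big(\eta_s\|g_s\|^2+\eta_t\|g_t\|^2\big)\le\frac q\alpha N.$$
Hence $\sum J_t\le(1-\beta)N+\beta N=N$.

In $2\omega\sum\eta_tJ_t$, the inner products contribute $2\beta^2\sum\langle u_t,d_t\rangle$. For $1\le t<T$, the coefficient of $\|u_t\|^2$ is
$$(1-\beta)\omega\,\frac{\eta_{t-1}+\eta_{t+1}}{\eta_t}\ge(1-\beta)(2\omega-1).$$
At $t=0$ the coefficient falls short of this bound by at most $\omega$, and $\omega\|u_0\|^2\le\omega\eta_0N$. Substituting in (2),
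$$\sum G_t\le(3\omega\eta_0-1)N+2V+2(1-\beta)\Big(\beta\sum\langle u_t,d_t\rangle-\omega V\Big).$$
The first two terms sum to at most zero, and the last is nonpositive by (4). This proves (a).

**2. Divergence.** Use one task from Lemma 2, with $d_0=0$, $m=t$ and length $\max\{n,t\}$. Since $U=\alpha\sum_{j<t-1}b_j+b_{t-1}$, Cauchy–Schwarz and (5) give $\sum_{j<t}(2u_jd_j+u_j^2)\ge U^2/\chi_t$. By (i) and (iii), the total gain is at least
$$\frac{\beta U^2}{\chi_t}-(2+\kappa)U-1.$$
By (ii) and the hypothesis, $U>(2+\kappa)\chi_t/\beta+\frac12$, so the gain is positive. Lemma 1 proves (b).

**3. Warm-Up Length.** The schedule $\eta_j=\min\{\bar\eta,(1+1/\omega)^j/(6\omega)\}$ satisfies (a) and attains the stated length.

Conversely, apply (b) with $t=t_0+\lceil1/\alpha\rceil$. Safety requires
$$\log\frac{\kappa\bar\eta}{\alpha}\le\frac{2+\kappa}{\beta}\Big(2+\frac{\alpha t_0}{2-\alpha}\Big)+\frac12.$$
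Letting $\alpha\to0$ and then $\kappa\to0$ gives the matching lower bound.

For a safe linear ramp and small $\alpha$, this bound implies $t_0\ge\lceil1/\alpha\rceil$. Taking $t=\lceil1/\alpha\rceil$ and $\kappa=1$ in (b) then gives $\bar\eta/(2\alpha^2t_0)\le e^{6/\beta+1/2}$. Hence $t_0=\Omega(\alpha^{-2})$. ∎
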